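# A fourth-root law for the derivative-free RMIL projection method on monotone equations with a nearly scalar Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask what the conjugate gradient term of Fang's derivative-free RMIL projection method does when the Jacobian at an interior solution $x^*$ is close to a multiple of the identity. Let $\gamma\in(1,2)$ be the relaxation factor, $\alpha$ a trial step, and $B=I-\gamma\alpha F'(x^*)$. Without that term, the local contraction factor is $O(\|B\|)$, and convergence is quadratic if $B=0$. With it, the factor has exact order $\|B\|^{1/4}$ when $B$ is small and its symmetric part is bounded below by a fixed multiple of $\|B\|$. When $B=0$, the $k$th residual ratio is asymptotic to $(2(3\gamma^2-3\gamma+1)k)^{-1/2}$. These laws require two inequalities on the backtracking factor, which Fang's parameters satisfy, and a nondegeneracy condition on the run, which we verify for most nearby starting points in several problem classes. For Fang's parameters and small $B\ne0$, every convergent run has root factor $O(\|B\|^{1/4})$, so the exponent is sharp.

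**Keywords:** nonlinear monotone equations; conjugate gradient method; hyperplane projection; local convergence rate

**Mathematics Subject Classification:** 65H10, 90C56

## 1. Introduction

We consider the problem

$$F(x)=0,\quad x\in\Omega, \tag{1.1}$$

where $\Omega\subseteq\mathbb R^n$ is closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is monotone, that is, $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$.

Many Jacobian-free methods for (1.1) combine the hyperplane projection of Solodov and Svaiter [2] with a conjugate gradient direction. Li and Li [3] used directions of Polak–Ribière–Polyak (PRP) type, and Hamiss *et al.* [4] recently used spectral directions. Fang [1] combined the RMIL coefficient of Rivaie *et al.* [5] with a relaxed projection and studied global convergence.

The rate results known to us for this class are upper bounds. Ou and Li [6] and Jin *et al.* [7] derive them from a sufficient descent condition and a bound on the length of the direction. Kimiaei *et al.* [8] control the direction by rescaling and an angle safeguard. The plain direction $-F(x_k)$ meets such conditions too, so these results cannot decide whether the conjugate gradient term helps. The closest results in spirit are those of Crowder and Wolfe [9] and Powell [10]. They showed that a wrong first direction can reduce classical conjugate gradients on a quadratic to linear convergence.

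Our question comes from the tables in [1]. Six of the ten test problems there apply one scalar function to every coordinate. Test Problem 5 has Jacobian $5I$ at its solution. It is solved in 4 or 5 iterations from the two nearest constant vectors, but needs 11 to 15 from the nonconstant ones. From a constant vector the conjugate gradient term vanishes identically. *Can this term sustain itself on a perfectly conditioned problem, and what rate does it then impose?*

We show that it can, although the first direction is the standard one. For a scalar Jacobian we find the step length at which the term becomes unstable (Theorem 3.2). Near the best step length, for $1<\gamma<2$ and under the restrictions given in the abstract, the term replaces the contraction factor by its fourth root, up to a constant. At the best step length it destroys quadratic convergence (Theorem 3.5 and Corollary 3.6). Theorem 3.7 gives the matching upper bound for all convergent runs, for Fang's parameters and also for $\gamma>5/4$.

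Section 2 recalls the algorithm and Section 3 contains the analysis. Section 4 compares the result with the published iteration counts, and Section 5 concludes. The symbol $\|\cdot\|$ denotes the Euclidean norm or its operator norm, and $|x\wedge y|$ is the area of the parallelogram spanned by $x$ and $y$.

## 2. Algorithm

Write $F_k=F(x_k)$. The direction in [1] can be written as $d_k=-F_k+w_k$, where $w_0=0$ and

$$w_k=\beta_k\Big(I-\frac{F_kF_k^T}{\|F_k\|^2}\Big)d_{k-1},\qquad \beta_k=\frac{F_k^T(F_k-F_{k-1})}{\|d_{k-1}\|^2}. \tag{2.1}$$

This way of enforcing $F_k^Td_k=-\|F_k\|^2$ goes back to [11, 12]. We set the stopping tolerance to zero.

**Algorithm 2.1** ([1]).

**Step 0:** Take $\sigma,s>0$, $\rho\in(0,1)$, $\gamma\in(0,2)$ and $x_0$. Put $k=0$.

**Step 1:** Stop if $F_k=0$. Otherwise form $d_k$ from (2.1).

**Step 2:** Let $\alpha_k$ be the largest trial step $\alpha=s\rho^i$, $i\ge0$, with

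$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\|d_k\|^2. \tag{2.2}$$

**Step 3:** Put $z_k=x_k+\alpha_kd_k$, and stop if $z_k$ solves (1.1). Otherwise put

$$x_{k+1}=P_\Omega\Big[x_k-\gamma\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k)\Big],$$

where $P_\Omega$ is the projection onto $\Omega$. Increase $k$ and return to Step 1.

The *memoryless method* is the same algorithm with $w_k=0$ for all $k$. We follow the two quantities

$$\phi_k=\frac{\|w_k\|}{\|F_k\|},\qquad R_k=\frac{\|F_{k+1}\|}{\|F_k\|}.$$

Thus $\phi_k$ is the tangent of the angle between $d_k$ and $-F_k$.

## 3. Convergence analysis

**Assumption 3.1.** *The point $x^*$ is a zero of $F$ in the interior of $\Omega$. The Jacobian $F'$ is Lipschitz continuous near $x^*$, and $F'(x^*)=\lambda(I-B)$ with $\lambda>0$ and $b:=\|B\|\le1/10$.*

No global property of $F$ will be used. Replacing $(F,s)$ by $(F/\lambda,\lambda s)$ does not change the iterates, so in the proofs we take $\lambda=1$. We denote the rescaled trial steps by $q$.

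Let $U\subseteq\Omega$ be a closed ball about $x^*$ on which $F'$ is Lipschitz and $\|I-F'\|\le1/5$. On $U$ we have $\|F(x)\|\ge\frac45\|x-x^*\|$. Put

$$\xi_k=\Lambda\|F_k\|,\qquad \eta_k=b+\xi_k,$$

where $\Lambda$ is so large that the following hold whenever $x_k\in U$, $\phi_k\le3$ and $\xi_k\le1$:

- the ball about $x^*$ of radius $\|x_k-x^*\|+2s\|d_k\|$ lies in $U$;
- $\|F'-F'(x^*)\|\le\xi_k$ on that ball;
- $\sigma s\|d_k\|\le\xi_k$.

Call iteration $k$ *local* if $x_k\in U$, $\phi_k\le3$ and $\eta_k\le1/5$. In a local iteration the step before projection has length at most $\gamma\alpha_k\|d_k\|$, so $P_\Omega$ is inactive and $x_{k+1}\in U$.

Consider a local iteration with step $q$. Write $\phi=\phi_k$, $p=\phi^2$, $R=R_k$ and $\phi^+=\phi_{k+1}$, and let $\eta$ be any number in $[\eta_k,1/5]$. Divide $F_k,w_k,d_k,F(z_k),F_{k+1}$ by $\|F_k\|$ and call the results $g,w,d,G,g^+$. Let $B_1$ and $B_2$ be the averages of $I-F'$ over $[x_k,z_k]$ and $[x_k,x_{k+1}]$. Then $\|B_j-B\|\le\xi_k$, and

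$$G=g+q(I-B_1)d,\qquad g^+=g-\tau(I-B_2)G,\qquad \tau=-\gamma q\frac{G^Td}{\|G\|^2}, \tag{3.1}$$

$$R=\|g^+\|,\qquad \phi^+=\frac{|g^{+T}(g^+-g)|\;|g^+\wedge d|}{(1+p)R^2}. \tag{3.2}$$

For every trial step, $-G^Td=1-q\,d^T(I-B_1)d$. Hence (2.2) fails if $q(1+p)>1/(1-\eta)$, and holds if $q(1+p)\le1-C\eta$ for an absolute constant $C$. It follows that

$$\phi^+\le\frac{\|g^+-g\|}{\|d\|}\le(1+\eta)\gamma q\le3.$$

So the next iteration is local if $\eta_{k+1}\le1/5$.

Every infinite run converging to $x^*$ is eventually local. Indeed, $\phi_k\le\|F_k-F_{k-1}\|/\|d_{k-1}\|\le\frac65\gamma s$ for large $k$. Hence $z_k\to x^*$, and the preceding bound applies with $\eta=1/5$.

We call the formulas (3.1) and (3.2) with $B_1=B_2=0$ the *model*.

**Lemma 3.1.** *Let $0<q<1$, and put*

$$c=\frac{(1-q)^2}{(1-q)^2+q^2p},\qquad \delta=\gamma q\,\frac{1-q(1+p)}{1-q}.$$

*In the model, $\tau=\gamma\delta/(\gamma-\delta)$, $R=R_q(\phi)$ and, if $R\neq0$, $\phi^+=\phi M_q(\phi)$, where*

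$$R_q^2=1-c+c(1-\delta)^2,\qquad M_q=\frac{c\,|\delta(1-\delta)(\tau-1)|}{(1+p)R_q^2}. \tag{3.3}$$

*If $q(1+p)\le1$, then:*

*(a) $1-\gamma q\le R_q\le1$;*

*(b) $\tau\le1$ implies $M_q\le\delta\le2/3$;*

*(c) $\gamma^2q^2+q<1$ implies $M_q\le\max\{2/3,m(q)\}<1$, where*

$$m(q)=\frac{\gamma q\,((1+\gamma)q-1)}{(1-q)(1-\gamma q)}.$$

*Proof.* In the model $G=(1-q)g+qw$, so

$$\|G\|^2=(1-q)^2/c=(1-q)(1-\delta/\gamma),\qquad -\gamma qG^Td=(1-q)\delta.$$

This gives the value of $\tau$. It also gives $\tau g^TG=c\delta$, $\tau^2\|G\|^2=c\delta^2$ and $|g^+\wedge d|=\phi|\tau-1|$, from which (3.3) follows.

Now let $q(1+p)\le1$, so that $0\le\delta\le\gamma q<2$. Part (a) holds because $(1-\delta)^2\le R_q^2\le1$. If $\delta<1$, then $R_q^2\ge c(1-\delta)^2$ yields

$$M_q\le\frac{\delta\,|\tau-1|}{1-\delta}.$$

If $\tau\le1$, then $\delta\le\tau$ and $\delta\le\gamma/(1+\gamma)$, which proves (b). Where $\tau\ge1$, the right side increases with $\delta$ and equals $m(q)$ at $\delta=\gamma q$. The numerator of $m(q)$ minus its denominator is $\gamma^2q^2+q-1$. This proves (c). □

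For a fixed accepted step $q<1$, the model vector $G$ has norm at least $1-q$. So for small $\eta$, the vector $g^+$ differs from its model value by $O(\eta)$. Therefore

$$R=R_q(\phi)+O(\eta),\qquad \phi^+=\phi M_q(\phi)+O(\eta), \tag{3.4}$$

where the second estimate is uniform wherever $R_q$ is bounded away from zero. If such a step is accepted with $q(1+p)>1$, then $\delta=O(\eta)$, so $R=1+O(\eta)$ and $\phi^+=O(\eta)$. Since $\phi\le3$, only finitely many different steps can be accepted when $\eta$ is small.

**Theorem 3.2.** *Let Assumption 3.1 hold with $B=0$, and suppose that no number $\lambda s\rho^i$ equals $1$. Let $q$ be the largest of these numbers below $1$, and put $r=1-\gamma q$. Consider infinite runs converging to $x^*$. The memoryless method has $R_k\to|r|$. For Algorithm 2.1 the following hold.*

*(i) If $r\ge0$, then $\liminf R_k\ge r$.*

*(ii) If $\gamma^2q^2+q<1$, then $\phi_k\to0$ and $R_k\to r$.*

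*(iii) If $\gamma^2q^2+q>1$ and $r\ne0$, there are $\theta>1$ and $c_0,C>0$ such that, for large $k$, the inequalities $C\|F_k\|\le\phi_k\le c_0$ imply $\phi_{k+1}\ge\theta\phi_k$.*

*Proof.* Here $\eta_k=\Lambda\|F_k\|\to0$. Eventually every accepted step is at most $q$, and it equals $q$ when $\phi_k$ is small. Since $R_q(0)=|r|$, the memoryless rate follows from (3.4). Part (i) follows from Lemma 3.1(a).

In (ii), Lemma 3.1(c) applies to $q$ and to all smaller steps. Thus $\phi_{k+1}\le\theta\phi_k+O(\eta_k)$ for some $\theta<1$. Hence $\phi_k\to0$ and $R_k\to r$.

In (iii), we have $M_q(0)=|m(q)|>1$. For $\gamma q<1$ this follows from the last computation in Lemma 3.1. For $\gamma q>1$ it follows from $\gamma q>1-q$ and $(1+\gamma)q-1>\gamma q-1$. Since $R_q(0)\ne0$, we may apply (3.4) near $\phi=0$. □

We now turn to steps near the best one, $\gamma q=1$.

**Assumption 3.2.** *The parameters satisfy*

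$$1<\gamma<2,\qquad \gamma\rho<1,\qquad \rho^2+\rho/\gamma<1.$$

*Assumption 3.1 holds with $\lambda=1/(\gamma\alpha)$ for some trial step $\alpha$, so that $B=I-\gamma\alpha F'(x^*)$.*

The values $\gamma=1.2$ and $\rho=0.55$ of [1] satisfy these inequalities. For the rest of this section Assumption 3.2 is in force. Constants depend only on $\gamma$ and $\rho$ unless stated otherwise. Put

$$h=\gamma-1,\qquad K=3\gamma^2-3\gamma+1,\qquad \phi_c=\sqrt{h/(h+2)}.$$

The rescaled trial steps have the form $\rho^j/\gamma$. Those with $j<0$ are rejected once $\eta<1-\gamma\rho$. Lemma 3.1(c) applies to those with $j\ge1$. For $q=1/\gamma$ and $0<p\le h$, the model gives $\delta=1-p/h$, $\tau=\gamma(h-p)/(h^2+p)$, and

$$R_q^2=\frac{p(1+p)}{h^2+p},\qquad M_q=\frac{(h-p)\,|h-(h+2)p|}{(1+p)^2(h^2+p)}=1-\frac K{h^2}\,p+O(p^2). \tag{3.5}$$

**Lemma 3.3.** *There is $\bar\phi\in(0,\phi_c)$ such that every local iteration with $\phi\le\bar\phi$ and $\eta\le\bar\phi^2$ accepts $q=1/\gamma$ and has the following properties.*

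*(a) If $\phi\ge\sqrt\eta$, then $u=\phi/h$ and $u^+=\phi^+/h$ satisfy*

$$R=u+O(u^3+\eta),\qquad u^+=u-Ku^3+\frac{g^TB_2g}{hu}+O(u^5+\eta).$$

*(b) If $\phi\le\sqrt\eta$ and $g^+\neq0$, and $\omega$ is the angle between $g$ and $g^+$, then*

$$R=O(\sqrt\eta),\qquad R\phi^+=O(\eta),\qquad \phi^+=\tfrac12|\sin2\omega|+O(\sqrt\eta).$$

*(c) If $\phi=0$, then $g^+=B_2g-h^{-1}(I-gg^T)B_1g+O(\eta^2)$.*

*Proof.* Acceptance follows from the criterion after (3.2). Put

$$H=\gamma G=hg+w-B_1d,\qquad t=-\frac{H^Td}{\|H\|^2},\qquad e=g-tH.$$

Then $g^+=e+tB_2H$ and $e=O(\phi+\eta)$. Moreover $t=t_0+O(\eta)$, where $t_0=(h-p)/(h^2+p)$.

(a) We have the exact identity $e^TH=(g+d)^TH=w^TH$, so $e^TH=p+O(\eta\phi)$. Also $tH=g+O(\phi)$ and $H=hg+O(\phi)$. Hence

$$\begin{aligned}g^{+T}(g^+-g)&=-t\big[e^TH+tH^TB_2H-e^TB_2H-t\|B_2H\|^2\big]\\&=-t\big[p+h\,g^TB_2g+O(\eta\phi)\big].\end{aligned}$$

The model value of this expression is $-t_0p$. The last bracket is positive for small $\bar\phi$, because $h<1$ and $\eta\le p$. The quantities $R$ and $|g^+\wedge d|$ differ by $O(\eta)$ from their model values, which are of exact order $\phi$. Thus (3.2) gives

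$$\phi^+=M_{1/\gamma}(\phi)\Big(\phi+\frac{h\,g^TB_2g}{\phi}+O(\eta)\Big).$$

Now apply (3.5).

(b) Comparison with the model gives $R=O(\phi+\eta)$ and

$$g^Tg^+=\frac{\gamma p}{h^2+p}+O(\eta)=O(\eta).$$

By (3.2), $R\phi^+\le|R^2-g^Tg^+|=O(\eta)$. The same formula gives $\phi^+=|R-\cos\omega|\,(\sin\omega+O(\phi))/(1+p)$.

(c) Here $e$ is the component of $g$ orthogonal to $H=hg+B_1g$. It equals $-h^{-1}(I-gg^T)B_1g+O(\eta^2)$. Finally, $tB_2H=B_2g+O(\eta^2)$. □

By part (c), the memoryless method satisfies

$$g^TB_2g-O(\eta_k^2)\le R_k\le C\,(b+\Lambda\|F_k\|) \tag{3.6}$$

when $\eta_k$ is small. Its local factor is therefore $O(b)$, and it converges quadratically if $B=0$. Part (b) shows what goes wrong in Algorithm 2.1: a very successful step can produce an angle of order one.

To follow such angles, define $T:[0,3]\to[0,3]$ by $T(0)=0$ and $T(\phi)=\phi M_q(\phi)$. Here $q$ is the largest number $\rho^j/\gamma$, $j\ge0$, with $q(1+\phi^2)<1$. A *switching point* is a solution of $\rho^j(1+\phi^2)=\gamma$ with $j\ge0$. Let $Z$ be the set of $\phi\in[0,3]$ whose $T$-orbit contains $0$ or a switching point.

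**Lemma 3.4.** *The set $Z$ is finite and disjoint from $(0,\phi_c)$. Given $\Delta,\hat\phi>0$, there are $j\in\mathbb N$ and $\check\phi,\eta_*>0$ with the following property. If iteration $k$ is local, $\eta_k\le\eta_*$ and $\operatorname{dist}(\phi_k,Z)\ge\Delta$, then iteration $k+j$ is local, and*

$$\eta_{k+j}\le2^j\eta_k,\qquad \check\phi\le\phi_{k+j}\le\hat\phi.$$

*Proof.* By (3.5), $T$ is continuous on $(0,\phi_c)$ and satisfies $0<T(\phi)<\phi$ there. This interval contains no switching point.

On $[\phi_c,3]$ we have $T(\phi)\le\theta\phi$ for some $\theta<1$. This follows from Lemma 3.1(b) when $q=1/\gamma$, and from Lemma 3.1(c) for smaller steps. So every orbit spends a bounded number of steps in $[\phi_c,3]$ and tends to zero. On each of finitely many intervals, $T(\phi)^2$ is a nonconstant rational function of $\phi^2$. Hence $T$ is finite-to-one, and $Z$ is finite.

The complement of $Z$ is invariant under $T$, and $T$ is continuous on it. Let $X=\{\phi\in[0,3]:\operatorname{dist}(\phi,Z)\ge\Delta\}$. The sets $T^i(X)$ are compact and avoid $Z$. By Dini's theorem there is $j$ with $\max T^j(X)\le\hat\phi/2$. Put $\check\phi=\frac12\min T^j(X)>0$.

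Near the sets $T^i(X)$, $i<j$, the line search selects the model step when $\eta$ is small, and $R_q$ is bounded away from zero. Applying (3.4) $j$ times, with $R\le2$ each time, proves the claim. □

Let $r_-$ and $r_+$ be the smallest and largest eigenvalues of $(B+B^T)/2$.

**Theorem 3.5.** *Let Assumption 3.2 hold, and let $\Delta>0$ and $\kappa\ge1$. There are $\eta_*,C>0$, depending only on $\gamma,\rho,\Delta,\kappa$, with the following property. Suppose that a run of Algorithm 2.1 has a local iteration $k_0$ with*

$$\eta_{k_0}\le\eta_*,\qquad \operatorname{dist}(\phi_{k_0},Z)\ge\Delta. \tag{3.7}$$

*(i) If $0<b\le\kappa r_-$, then*

$$u_-(1-Cu_-)\le\liminf_{k\to\infty}R_k\le\limsup_{k\to\infty}R_k\le u_+(1+Cu_+),\qquad u_\pm=\Big(\frac{r_\pm}{hK}\Big)^{1/4}.$$

*(ii) If $B=0$, then $\sqrt{2Kk}\,R_k\to1$.*

*In both cases the run is infinite and converges to $x^*$.*

*Proof.* Constants in this proof may depend on $\kappa$. In case (ii) put $u_\pm=0$. In both cases $u_+^4\le\kappa u_-^4$. Let $u_k=\phi_k/h$ and $\zeta_k=\xi_k/u_k^4$. For a small $\bar u>0$, consider a local iteration with

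$$u_k>0,\qquad u_-/2\le u_k\le\bar u,\qquad \zeta_k\le\bar u. \tag{3.8}$$

Then $b\le16\kappa hKu_k^4$, so $\eta_k=O(u_k^4)$ and Lemma 3.3(a) applies. Write $g^TB_2g=hK\nu_k^4+O(\xi_k)$ with $\nu_k\in[u_-,u_+]$. We obtain $R_k=u_k(1+O(u_k^2))$ and

$$u_{k+1}=u_k-Ku_k^3\Big[1-\frac{\nu_k^4}{u_k^4}+E_k\Big],\qquad |E_k|\le C_1(u_k+\zeta_k), \tag{3.9}$$

where $C_1$ does not depend on $\bar u$.

We first show that (3.8) persists. The bracket in (3.9) is bounded, so $u_{k+1}/u_k=1+O(u_k^2)$. Fix $\bar u$ so small that

$$|E_k|\le\tfrac12,\qquad R_k\le\tfrac14,\qquad 0.9\le u_{k+1}/u_k\le1.1.$$

Then the next iteration is local and $\zeta_{k+1}\le\zeta_k/2$. Take $\eta_*$ so small that $4u_+\le\bar u$.

- If $u_k\ge2u_+$, the bracket is at least $7/16$ and $u_{k+1}<u_k$. Otherwise $u_{k+1}\le2.2u_+\le\bar u$.
- If $u_k\le\frac34u_-$, the bracket is negative and $u_{k+1}>u_k$. Otherwise $u_{k+1}\ge0.9u_k\ge u_-/2$.

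So (3.8) holds at $k+1$. By Lemma 3.4 with $\hat\phi=h\bar u$, it holds at $k_0+j$ once $\eta_*$ is small enough. Hence the run is infinite, $x_k\to x^*$, and $\zeta_k\to0$.

(i) Put $D=8C_1$, and decrease $\eta_*$ so that $Du_+\le1/2$. For large $k$ we have $\zeta_k\le u_-$. If $(1+Du_+)u_+\le u_k\le2u_+$, the bracket is at least

$$Du_+/2-3C_1u_+=C_1u_+.$$

If $u_k\le(1-Du_-)u_-$, it is at most $-Du_-+2C_1u_-=-6C_1u_-$. Thus, outside the interval $[(1-Du_-)u_-,\,(1+Du_+)u_+]$, the sequence moves toward that interval by at least a fixed positive amount. One step changes $u_k$ by a factor $1+O(u_k^2)$. The stated bounds follow for $u_k$, and hence for $R_k$.

(ii) Here $\nu_k=0$, so $u_{k+1}\le u_k-Ku_k^3/2$. Thus $u_k\to0$ and $E_k\to0$. Then (3.9) gives $u_{k+1}^{-2}-u_k^{-2}\to2K$, and therefore $u_k^{-2}\sim2Kk$. □

Compare the numbers of iterations needed to reach $\|F_k\|\le\varepsilon$ as $\varepsilon\to0$. In case (i), (3.6) shows that the memoryless factor has exact order $b$. So Algorithm 2.1 needs $4+o(1)$ times as many iterations, where $o(1)$ refers to $b\to0$ with $\kappa$ fixed. In case (ii), it needs

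$$(2+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$

iterations, whereas the memoryless method needs $O(\log\log(1/\varepsilon))$.

The algorithm starts with $\phi_0=0\in Z$. We next show that its own first step produces (3.7). Write $v=(x_0-x^*)/\|x_0-x^*\|$.

**Corollary 3.6.** *Let Assumption 3.2 hold, and let $n\ge2$.*

*(a) Let $B=bB_0$, where $B_0$ is a fixed symmetric positive definite matrix of norm $1$ other than $I$. For every $\varepsilon>0$ there are $b_0>0$ and a set $V$ of unit vectors, of relative measure at least $1-\varepsilon$, with the following property. For $0<b\le b_0$, Theorem 3.5(i) applies to every $x_0\neq x^*$ sufficiently close to $x^*$ with $v\in V$.*

*(b) If $n$ is even, there is an open set of matrices $B$, accumulating at $0$, for which Theorem 3.5(i) applies to every $x_0\ne x^*$ sufficiently close to $x^*$.*

*(c) Let $F$ apply a function $f\in C^2$ to each coordinate, and let $x^*=(a,\dots,a)^T$, with $\gamma\alpha f'(a)=1$ and $f''(a)\ne0$. For almost every $v$, Theorem 3.5(ii) applies to all $x_0$ in the direction $v$ sufficiently close to $x^*$. For each such $x_0$, Theorem 3.5(i) applies after any sufficiently small decrease of $s$, with $r_\pm=1-\gamma\alpha f'(a)$.*

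*Proof.* First let $B=bB_0$, where $\|B_0\|=1$ and $B_0+B_0^T$ is positive definite. Take $x_0\in U$ with $0<\xi_0\le b^2$. Then $g=v+O(b)$, and Lemma 3.3(c) gives

$$g^+/b=(v^TB_0v)v+\chi(I-vv^T)B_0v+O(b),\qquad \chi=1-1/h\ne0.$$

By Lemma 3.3(b), as $b\to0$, the value $\phi_1$ converges uniformly in $v$ to

$$\Phi(v)=\frac{|\chi a_1|\,a_2}{a_1^2+\chi^2a_2^2},\qquad a_1=v^TB_0v,\quad a_2=\|(I-vv^T)B_0v\|.$$

Also $\eta_1\le2b$ for small $b$.

In (a), $\Phi^2$ is real analytic on the sphere and vanishes exactly at the eigenvectors of $B_0$. It is therefore nonconstant, and $\Phi^{-1}(Z)$ has measure zero. Take $V=\{v:\operatorname{dist}(\Phi(v),Z)\ge2\Delta\}$ with $\Delta$ small, and $k_0=1$.

In (b), take $B_0$ proportional to $I+\nu S$, where $S^T=-S$, $S^2=-I$ and $\nu>0$ is small. Then $\Phi\equiv|\chi|\nu/(1+\chi^2\nu^2)\in(0,\phi_c)$. For all nearby $B_0$, the range of $\Phi$ stays in a fixed compact subset of $(0,\phi_c)$, and one value of $\kappa$ serves.

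In (c), put $\varsigma=\|x_0-x^*\|$. Then $z_0-x^*=(h/\gamma)\varsigma v+o(\varsigma)$ and $x_1-x^*=o(\varsigma)$. After the rescaling $\lambda=1$,

$$B_2=-\tfrac12f''(a)\,\varsigma\operatorname{diag}(v)+o(\varsigma),\qquad B_1=\frac{2\gamma-1}{\gamma}B_2+o(\varsigma).$$

Hence $\phi_1\to\Phi(v)$ as $\varsigma\to0$, where now $B_0$ is replaced by $\operatorname{diag}(v)$ and

$$\chi=\frac{\gamma^2-3\gamma+1}{\gamma h}\ne0.$$

The analytic function $\Phi^2$ vanishes at $(1,0,\dots,0)^T$ but not at $(3/5,4/5,0,\dots,0)^T$. So $\Phi(v)\notin Z$ for almost every $v$. For such $v$ and a suitable $\Delta$, (3.7) holds with strict inequalities at $k_0=1$ when $\varsigma$ is small. These inequalities survive a small change of $s$, since $U$ and $\Lambda$ can be chosen uniformly for nearby $s$. A small decrease of $s$ makes $B$ a small positive multiple of $I$. □

The last theorem needs neither (3.7) nor a sign condition on $B$.

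**Theorem 3.7.** *Let Assumption 3.2 hold, with either $\gamma>5/4$ or $(\gamma,\rho)=(1.2,0.55)$. There are $b_0,C>0$, depending only on $\gamma$ and $\rho$, such that for $0<b\le b_0$ every infinite run converging to $x^*$ satisfies*

$$\limsup_{k\to\infty}\|F_k\|^{1/k}\le Cb^{1/4}.$$

*Proof.* Put $\eta=2b$ and $\mu=\eta^{1/4}$. Discard finitely many iterations, so that all remaining ones are local with $\eta_k\le\eta$. By Lemma 3.3(a), after decreasing $\bar\phi$ and choosing a large constant $A$, the following hold for small $b$.

1. If $\sqrt\eta\le\phi_k\le\bar\phi$, then $\phi_{k+1}\le2\phi_k$, $R_k\le2u_k$ and $u_k^{-2}\ge K$.
2. If $A\mu/2\le\phi_k\le\bar\phi$, then $K\le u_{k+1}^{-2}-u_k^{-2}\le3K$.

By Lemma 3.1, (3.4) and (3.5), we also have:

3. If $\phi_k\ge\bar\phi$, then $R_k\le2$ and $\phi_{k+1}\le\theta\phi_k$ for a constant $\theta<1$.

We need one more estimate, for some constant $\phi'<\phi_c$:

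4. If $\bar\phi\le\phi_k\le\frac12+O(\sqrt\eta)$, then $\phi_{k+1}\le\phi'$.

To prove it, note that $\phi M_{1/\gamma}(\phi)$ is continuous on $[\bar\phi,\sqrt h]$ and smaller than $\phi_c$ there. Below $\phi_c$ this follows from (3.5). On $[\phi_c,\sqrt h]$, Lemma 3.1(b) bounds it by $\phi(1-\phi^2/h)$, which decreases because $\phi_c^2\ge h/3$. If $\gamma>5/4$, then $\sqrt h>1/2$ and no other step occurs. For $(\gamma,\rho)=(1.2,0.55)$, the only other step is $q=11/24$, and it occurs only when $p\ge1/5-O(\eta)$. There $\delta<1/2$ and $\tau<1$, so $\phi_{k+1}\le\frac14+O(\sqrt\eta)$, while $\phi_c=11^{-1/2}>0.3$. This proves item 4.

Call $k$ *high* if $\phi_k>A\mu$. At every other index $R_k=O(\mu)$. By items 2 and 3, $\phi_k$ decreases along each maximal block of high indices, and the length of a block is bounded in terms of $\mu$. Discard the first block. By items 1 and 2, each remaining block is preceded by an index $i$ with $\phi_i<\sqrt\eta$. The block consists of $j=O(1)$ indices with $\phi_k>\bar\phi$, followed by $N\ge0$ indices with $\phi_k\le\bar\phi$.

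Suppose that $N\ge1$. Let $y_0,\dots,y_{N-1}$ be the values of $u_k^{-2}$ at the last $N$ indices, and put $Y=h^2/(A\mu)^2$. Items 1 and 2 give

$$y_0\ge K,\qquad y_l\ge y_0+Kl,\qquad y_0+3KN\ge Y.$$

Hence $y_l\ge(l+1)Y/(6N)$. The product of the corresponding $N$ ratios $R_k$ is therefore at most

$$2^N(6N/Y)^{N/2}(N!)^{-1/2}\le(C\mu)^N.$$

It remains to account for the first $j$ indices. If $j=1$, Lemma 3.3(b) gives $R_i=O(\eta/\bar\phi)=O(\mu^4)$, so $R_iR_{i+1}\le(C\mu)^2$.

If $j\ge2$, Lemma 3.3(b) and item 4 give $\bar\phi<\phi_{i+2}\le\phi'$. The map $T$ has a positive minimum on $[\bar\phi,\phi']$. So the first later value of $\phi_k$ that is at most $\bar\phi$ is bounded below by a constant. Thus $y_0=O(1)$ and $N\ge c_0\mu^{-2}$ for some $c_0>0$. For small $\mu$ this yields $2^j\le2^N\mu^j$, and the product over the whole block is at most $(2C\mu)^{j+N}$.

Multiplying these estimates proves the theorem, since an unfinished block contributes only a bounded factor. □

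By Corollary 3.6(a), the exponent $1/4$ in Theorem 3.7 cannot be increased when $n\ge2$.

**Remark 3.8.** Suppose that $0<b\le\kappa r_-$ with $b$ small. By Lemma 3.3(c), a memoryless step with $\xi_k\le b^2$ has

$$g^{+T}(g^+-g)=-g^TB_2g+O(b^2)<0.$$

So replacing $\beta_k$ by $\max\{\beta_k,0\}$, the truncation studied for PRP in [13], makes every run started close enough to $x^*$ memoryless. This restores the factor $O(b)$.

## 4. Numerical comparison

We report no new runs. We compare the analysis with Tables 1 and 2 of [1], where $s=1$, $\rho=0.55$ and $\gamma=1.2$, and we take $n=50000$. The comparison is only an illustration: the starting points in [1] are not close to $x^*$, and we have not computed $\eta_*$.

For $\gamma=1.2$, the threshold in Theorem 3.2 is $q=5/9$. Test Problem 4 has $q\approx0.665$, which is above it. The reported counts are 13 or 14 from constant vectors, where the run is memoryless, and 19 to 23 from the others.

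Test Problem 5 has $f(t)=e^{2t}+3\sin t\cos t-1$ and $f'(0)=5$. The trial step $\alpha=0.55^3$ gives $B=rI$ with $r=0.00175$. The leading term in Theorem 3.5(i) is

$$\Big(\frac{0.00175}{0.2\cdot1.72}\Big)^{1/4}\approx0.267.$$

Table 1 shows how many iterations each of the two factors would need to reduce $\|F_0\|$ to $10^{-6}$. The reported counts agree with the fourth-root factor to within one iteration.

**Table 1.** Test Problem 5 of [1] from nonconstant starting points.

| Entries of $x_0$ | $\lVert F_0\rVert$ | Factor $0.00175$ | Factor $0.267$ | Reported in [1] |
|---|---|---|---|---|
| $2^{-i}$ | 3.4 | 2.4 | 11.4 | 11 |
| $1/i$ | 9.0 | 2.5 | 12.1 | 13 |
| $i/n$ | 877 | 3.2 | 15.6 | 15 |
| $(n-i)/n$ | 877 | 3.2 | 15.6 | 15 |

## 5. Conclusions

At an interior solution with a scalar Jacobian, and under the hypotheses of Theorem 3.2, the RMIL term dies out when $\gamma^2q^2+q<1$ and is unstable beyond this threshold. Near the best step, under the hypotheses of Theorem 3.5, it determines the rate. A factor of order $b$ becomes one of order $b^{1/4}$, and quadratic convergence becomes $R_k\sim(2Kk)^{-1/2}$. For the parameters of [1], the exponent $1/4$ is the exact worst case.

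We have not determined the rate for steps between the threshold and the neighborhood of the best step. For small nonzero $B$ whose symmetric part is not positive definite, we have proved only the upper bound of Theorem 3.7.
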